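# Uncomputability of Capacity under Causal Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

A receiver with causal observation uses its past outputs to choose the port through which it reads the next channel use. The senders receive no feedback. We prove that the vanishing-error sum capacity of finite mixed memoryless channels with such a receiver cannot be computed, even to within any fixed number of bits. The alphabets and the port set are part of the input. The result holds for a deterministic two-user multiple-access channel with no state. It also holds for a single sender and three block states, even when the state is shown to the receiver. Neither class therefore has a computable finite-letter capacity formula, although both have single-letter formulas when the ports are predetermined. We also determine the largest value of observation control: with $k$ senders and $\ell$ states, the supremum of the ratio of causal to open-loop sum capacity is exactly $k\ell$. The main converse compares two runs of the receiver and recovers finite permutations from any nearly optimal code. Uncomputability then follows from the undecidability of subgroup tests. Computability for one sender and two states remains open.

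## 1. Introduction

When a receiver can read a transmission through several ports, its rule for choosing among them is part of the code. Meng [1] determined the capacity region of a binary multiple-access channel in which an unknown block state interchanges a good and a bad erasure port, and obtained a related result for an interference channel [2]. In both examples the optimal receiver identifies the state and then stays at the favorable port. These results raise the general question: what is the capacity of a finite mixed channel whose receiver controls its observations?

There are good reasons to expect a simple answer. Without observation control, the multiple-access channel [3] and the compound channel [4] have single-letter capacities, and mixed multiple-access channels are accessible to information-spectrum methods [5]. Capacity formulas are known for several models in which actions acquire state information [6]. With one sender and a known channel, adapting the measurement to earlier outcomes does not increase capacity; see, for example, [7]. One might therefore expect that control serves only to learn the state, after which a classical formula applies.

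We show that no general formula exists. No algorithm, given a finite rational kernel, approximates the vanishing-error sum capacity to within a fixed additive constant. Each of the two features of the model in [1] is enough by itself. With two senders, the channel may be deterministic and have no state. With three states, one sender suffices, and the state may be displayed in every output. There is nothing to learn about the channel in either case. The receiver instead uses what it has learned about the messages to choose later ports. We also find exactly how much observation control can gain: a factor approaching $k\ell$ for $k$ senders and $\ell$ states, and no more.

Uncomputable capacities are known in other settings. Elkouss and Pérez-García [8] use channel memory. Wydaeghe [9] uses Gaussian networks with many relays or users, and surveys recent results for discrete relay and interference channels. The closest work in method is Xiao's theorem on quantum capacity [10]. Like that work, we start from the subgroup tests of Bowen, Chapman, Lubotzky, and Vidick [11,12], store colored endpoints of words in a letter, restrict the alphabet to accepted letters, and recover permutations from a nearly optimal input. Xiao's mechanism requires noncommuting quantum outputs. Our channels are classical and memoryless given the state, with one receiver and no relay, feedback, or secrecy constraint.

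A single receiver creates a particular difficulty. It eventually decodes every message, so its final knowledge places no constraint on the structure of the code. Only the order in which it learns can matter, and a code may use delays of any length. We handle this by running the receiver twice on the same message of one sender and counting the new bits in the two records together. The count gives an inequality in which time order no longer appears. A correlation test, used as in Kalai's proof of Arrow's theorem [13], then shows through the Friedgut–Kalai–Naor theorem [14] that the code essentially copies individual bits between channel uses. The copying pattern supplies the permutations.

The number of ports and the alphabet sizes grow with the instance. We exclude an algorithm for the class of channels; we do not exhibit one channel whose capacity is a noncomputable number.

## 2. Channel Model and Observation Policies

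### 2.1. States, ports, and records

There are $k$ senders with independent uniform messages $M_1,\dots,M_k$ and deterministic encoders $U_i^n=u_i^n(M_i)$. Write $M=(M_1,\dots,M_k)$. The state $\Theta$ takes $\ell$ values, each with positive probability. It is independent of $M$ and fixed during the block. In slot $t$ the receiver selects a port $S_t$ and obtains $Y_t$ from the memoryless kernel

$$K(y\mid u_1,\dots,u_k,\theta,s).$$

All alphabets are finite. A channel is *rational* if its kernel and state distribution are rational.

The senders know neither the state, the outputs, nor the ports. As in [1], a causal policy selects $S_t$ from the earlier ports, the earlier outputs, and an independent seed, and switching is free. Some value of the seed gives at most the average error. We therefore take $S_t$ to be a function of $Y^{t-1}$. A policy is *open-loop* if $S^n$ is fixed in advance. Logarithms are binary, and $h_2$ is the binary entropy function.

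### 2.2. Rates and block operations

**Definition 1 (Sum capacities).** The capacity $C$ is the supremum of the sum rates achievable by causal policies with average error tending to zero. The capacity $C_{\rm ol}$ is the same supremum for open-loop policies.

**Proposition 2 (Block operations).**

1. *If $C>R$, there are arbitrarily long codes with $I(M;Y^n\mid\Theta=\theta)\ge nR$ for every $\theta$. The same holds for $C_{\rm ol}$ and open-loop codes.*
2. *If $\ell=1$, then $C\ge n^{-1}I(U_1^n,\dots,U_k^n;Y^n)$ for all independent input blocks and every causal policy.*
3. *The channel formed by $T$ parallel copies of $K$, with a common state, has capacity $TC$.*

*Proof.* The error tends to zero in each state, so the first claim is Fano's inequality. For the second, restart the policy every $n$ slots. This gives an ordinary memoryless multiple-access channel, to which the coding theorem [3] applies. For the third, one may run $T$ codes side by side. Conversely, any code for the parallel channel can be run on $K$ by sending the $T$ coordinates in turn. ∎

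## 3. Capacity and the Value of Causal Observation

**Theorem 3 (Uncomputability of causal-observation capacity).** *There is an algorithm that, given a Turing machine and a positive integer $B$, produces a rational channel and an integer $D_*$ such that*

$$C\ge D_*\ \text{ if the machine halts},\qquad C\le D_*-B\ \text{ otherwise}.\tag{1}$$

*The channel may be required to lie in either of the following classes:*

*(a) two senders, one state, and a deterministic kernel;*

*(b) one sender and three equiprobable states, with the state displayed in every output.*

*Proof.* Compute the permutation test of Theorem 6. Proposition 9 for class (a), and Proposition 10 for class (b), give a channel and integers $D,L$. Its capacity is at least $D$ if the machine halts and at most $D-1/L$ otherwise. Take $BL$ parallel copies and apply Proposition 2(3), with $D_*=BLD$. ∎

**Corollary 4 (No computable characterization).** *Fix $k$ and $\ell$ with $k\ge2$ or $\ell\ge3$. On rational channels with $k$ senders and $\ell$ states, no algorithm approximates $C$ to within a fixed additive constant. No algorithm lists, for every such channel, rational upper bounds whose infimum is $C$.*

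*Proof.* Adding senders with one-letter alphabets or duplicating states does not change $C$. An approximation with error below $B/2$ would decide between the cases in (1). The list of upper bounds would contain a number below $D_*$ exactly when the machine does not halt, which would make nonhalting recursively enumerable. ∎

A conventional capacity formula maximizes a minimum of linear combinations of entropies over finitely many conditional distributions. If the number of letters and the auxiliary alphabet sizes are computable from the channel, a grid search evaluates the formula to any accuracy. Corollary 4 excludes every such formula.

The next theorem gives the exact worst-case cost of predetermined observation. Its example also shows, in the simplest form, how a receiver can use message information to select ports.

**Theorem 5 (Largest gain over open-loop observation).** *Every channel with $k$ senders and $\ell$ states satisfies $C\le k\ell\,C_{\rm ol}$. For each $k$ and $\ell$, there are channels with deterministic kernels for which $C/C_{\rm ol}$ is arbitrarily close to $k\ell$.*

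*Proof.* Let $c_{i\theta}$ be the largest value of $I(U_i;Y)$ in state $\theta$, maximized over the law of $U_i$, a fixed port, and fixed letters of the other senders. Given the other messages and $Y^{t-1}$, the port and the other letters are fixed. Fano's inequality and the chain rule therefore give $R_i\le\min_\theta c_{i\theta}$. Hence $C\le k\max_i\min_\theta c_{i\theta}$. The same reduction to one sender is used for assisted capacities in [15, Theorem 3].

Now let only the maximizing sender carry a message. Cycle through the $\ell$ optimal choices of port and fixed letters, using independent optimal inputs. In state $\theta$, a cycle has mutual information at least $c_{i\theta}$. The compound coding theorem [4] gives $\ell\,C_{\rm ol}\ge\max_i\min_\theta c_{i\theta}$, which proves the bound.

For sharpness, let each sender transmit a row in $\mathbb Z_q^{k\ell}$. The rows form a matrix with columns $a_1,\dots,a_{k\ell}$. A port is a list of guesses for the column sums. The output always displays the state $\theta\in\{0,\dots,\ell-1\}$. If the guesses are correct for all columns of index at least $\theta k+2$, the output also gives

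- the sum of the entries of $a_{\theta k+1}$, and
- the $i$th entry of $a_{\theta k+i}$, for $2\le i\le k$.

Otherwise these symbols are erased.

Let each sender shift its message through its row. Each symbol enters at position 1, and the row is initially zero. A causal receiver learns the sum of a column at position $\theta k+1$, so it can guess that sum at all later positions. It then learns entries $2,\dots,k$ and recovers the column. Thus $C\ge k\log q$.

Consider one slot of an open-loop code, and put $T=\lceil\log q\rceil$. Call a value of an entry *rare* if its probability is below $1/T$. Each entry has at most $T$ values that are not rare. Conditional on the other senders, only one value of a given entry makes the guess for its column correct. Therefore, outside an event of probability at most $k^2\ell/T$, no correctly guessed column contains a rare value.

Let $i_*$ be the largest index of a column containing a rare value, or zero if there is none. Outside the exceptional event, an unerased output in state $\theta$ requires $i_*\le\theta k+1$. There are at most $T^{2k}$ such outputs when the inequality is strict, and at most $qT^k$ when it is an equality. Consequently,

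$$H(Y_t\mid\Theta=\theta)\le 2+2k\log T+\Pr(i_*=\theta k+1)\log q+\frac{k^3\ell}{T}\log q .$$

The events $i_*=\theta k+1$ are disjoint. Average uniformly over $\theta$ and apply Proposition 2(1). This gives $C_{\rm ol}\le\ell^{-1}\log q+O_{k,\ell}(\log\log q)$. Letting $q\to\infty$ completes the proof. ∎

In particular, causal observation can nearly double the sum capacity of a two-user channel that has no state. For $k=\ell=1$, the proof shows that $C$ is the Shannon capacity of the best port.

## 4. Permutation Tests and Local Patterns

### 4.1. The undecidable test

A *test* consists of a finite generator set $\Sigma$, a finite subset $\Gamma$ of the free group on $\Sigma$, and a family $\mathcal D$ of subsets of $\Gamma$. In an action of the free group on a finite nonempty set $\Omega$, a point $\omega$ *passes* if

$$\{g\in\Gamma:g\omega=\omega\}\in\mathcal D.$$

The test is *perfect* if every point passes in some finite action. It is *$\lambda$-sound* if at least a fraction $\lambda$ of the points fail in every finite action.

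**Theorem 6 (Bowen–Chapman–Lubotzky–Vidick; Bowen–Chapman–Vidick).** *From a Turing machine one can compute a test and a rational $\lambda>0$ such that the test is perfect if the machine halts and is $\lambda$-sound otherwise.*

This is the combination of [11, Theorems 7.3 and 7.4] and [12, Theorem 2.31]; see also [10, Proposition 2]. Those papers draw one of finitely many challenges at random. We require all challenges of positive probability to pass, which preserves both conclusions.

By adding words on which acceptance does not depend, we may assume that $\Gamma$ contains the identity $1$ and every suffix of each of its reduced words. We may also assume that some member of $\mathcal D$ contains $1$. Otherwise no point can pass, and a channel of capacity zero with $D_*=B$ satisfies (1).

### 4.2. Patterns and comparisons

Put $m=|\Gamma|+2$. Introduce a new symbol $\bar\gamma$ for each $\gamma\in\Sigma\cup\{1\}$. The *fields* are the pairs $(g,i)$ and $(\bar\gamma,i)$, where $g\in\Gamma$ and $0\le i\le m$. A field $a$ has type $\tau(a)=1$ if $i=0$, and type $\tau(a)=2$ otherwise. Let $A$ be the number of fields.

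For $z\in\{\pm1\}^A$, call $z_g=(z_{g,0},\dots,z_{g,m})$ the *label* of $g$. The set of *patterns* is

$$\mathcal Z=\bigl\{z\in\{\pm1\}^A:\ \{g\in\Gamma:z_g=z_1\}\in\mathcal D\bigr\}.\tag{2}$$

It is nonempty and closed under negation. We write $v=(r,z)$ for a pattern together with a *root* $r=(r_1,r_2)\in\{\pm1\}^2$.

Number the fields $1,\dots,A$ and give them weights

$$w_a=(A+1)^A+(A+1)^{a-1}.$$

A multiset of fields with the same total weight as a set of fields must equal that set. Indeed, comparison of the leading terms shows that the multiset has at most $A$ elements. There are then no carries in base $A+1$, and the digits determine the multiplicities.

A *link* is a triple $(\gamma,g,i)$ with $\gamma\in\Sigma\cup\{1\}$, with $g,\gamma g\in\Gamma$, and with $1\le i\le m$. Number the links by $q=1,2,\dots$. For signs $u,u'$, put

$$u\wedge u'=\min(u,u')=\tfrac12(-1+u+u'+uu').$$

Let $W$ be a positive integer, to be fixed in Proposition 8. We form a list of *comparisons* $(\alpha_j,\beta_j)$, $1\le j\le N$, each a pair of sign-valued functions of $v$:

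$$
\begin{array}{lll}
Ww_a\text{ copies for field }a: & \alpha=z_a, & \beta=r_{\tau(a)};\\[3pt]
3^q\text{ copies for link }q=(\gamma,g,i): & \alpha=z_{g,0}\wedge z_{\gamma g,i}, & \beta=z_{\bar\gamma,0}\wedge z_{\bar\gamma,i}.
\end{array}\tag{3}
$$

No $\alpha_j$ depends on the root. Both converses will be expressed through

$$
\begin{aligned}
\Phi(v,v')&=\sum_{j=1}^N\bigl[\alpha_j(v)\alpha_j(v')-\beta_j(v)\beta_j(v')\bigr]\\
&=2\,\#\{j:\beta_j(v)\ne\beta_j(v')\}-2\,\#\{j:\alpha_j(v)\ne\alpha_j(v')\}.
\end{aligned}\tag{4}
$$

In particular, $|\Phi|\le2N$.

### 4.3. Patterns from a perfect action

A perfect action lets every value of $\alpha_j$ reappear as a value of $\beta_j$ in another slot. The sign $\zeta$ below determines which of the two comes first.

**Proposition 7 (Delayed copies).** *Suppose every point of an action on $\Omega$ passes, and let $\zeta\in\{\pm1\}$. To roots $r_{b,\omega}$, indexed by $b\in\mathbb Z$ and $\omega\in\Omega$, one can assign patterns $z_{b,\omega}\in\mathcal Z$ with the following properties.*

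1. *The pattern $z_{b,\omega}$ depends only on the roots in blocks $b+\zeta$ and $b+2\zeta$.*
2. *For each $j$ there are a lag $\delta_j\in\{1,2\}$, a permutation $\psi_j$ of $\Omega$, and signs $\epsilon_j(\omega)$, all independent of the roots, such that $v_{b,\omega}=(r_{b,\omega},z_{b,\omega})$ satisfies*

$$\alpha_j(v_{b,\omega})=\epsilon_j(\omega)\,\beta_j(v_{b+\zeta\delta_j,\,\psi_j\omega}).\tag{5}$$

*Equation (5) remains true when both arguments are negated.*

*Proof.* Join $\omega$ to $g\omega$ whenever $g\in\Gamma$ and $g\omega\ne\omega$. This graph has degree at most $2|\Gamma|<2^{m-1}$. It therefore has a proper coloring $\chi:\Omega\to\{\pm1\}^m$ with $\chi_1\equiv1$. Write $r_{b,\omega}=(x_{b,\omega},y_{b,\omega})$. In slot $(b,\omega)$, set, for $1\le i\le m$,

$$
\begin{aligned}
z_{g,0}&=x_{b+2\zeta,\,g\omega},& z_{g,i}&=\chi_i(g\omega)\,y_{b+2\zeta,\,g\omega},\\
z_{\bar\gamma,0}&=x_{b+\zeta,\,\omega},& z_{\bar\gamma,i}&=\chi_i(\gamma\omega)\,y_{b+\zeta,\,\gamma\omega}.
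\end{aligned}
$$

The label $z_g$ determines $\chi(g\omega)$, since $z_{g,1}z_{g,i}=\chi_i(g\omega)$. Thus $z_g=z_1$ exactly when $g\omega=\omega$, and the pattern lies in $\mathcal Z$.

For the field comparisons, (5) follows directly from the display. For a link $(\gamma,g,i)$, the two arguments of $\alpha$ in slot $(b,\omega)$ equal the two arguments of $\beta$ in slot $(b+\zeta,g\omega)$. Both observations survive negation. ∎

### 4.4. Recovering an action

Let $\xi=(\xi_1,\dots,\xi_n)$ be a uniform sequence of roots. Its $2n$ bits are called *variables* and are written $\xi_x$, with $x\in\{1,\dots,n\}\times\{1,2\}$. The second index is the type $\tau(x)$. A *literal* is a function $\pm\xi_x$. For a set $S$ of variables, put $\xi^S=\prod_{x\in S}\xi_x$ and $\hat f(S)=\mathbb E[f(\xi)\xi^S]$.

We use the Friedgut–Kalai–Naor theorem [14] in the form given in [16, Sections 2.5 and 9.1]. There is an absolute integer $c_0$ such that every sign-valued function $f$ has a literal $u$ with

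$$\Pr(f\ne u)\le c_0\sum_{|S|\ne1}\hat f(S)^2.\tag{6}$$

A *pattern map* is an arbitrary function $\xi\mapsto z(\xi)=(z_1(\xi),\dots,z_n(\xi))\in\mathcal Z^n$; from now on the first subscript denotes the slot. The map is *odd* if $z(-\xi)=-z(\xi)$. Put

$$P(\xi,\xi')=\sum_{t=1}^n\Phi\bigl((\xi_t,z_t(\xi)),(\xi'_t,z_t(\xi'))\bigr).$$

A *coupling* $\nu$ is a law of $(\xi,\xi')$ with both marginals uniform. Let $\mathrm{KL}(\nu)$ be its relative entropy with respect to the uniform law on pairs. We write $\mathbb E_\rho$ for the coupling in which the pairs $(\xi_x,\xi'_x)$ are independent with correlation $\rho$.

For the patterns of Proposition 7, the terms of $P$ cancel except in the boundary blocks. The next proposition shows that a sound test makes even approximate cancellation impossible.

**Proposition 8 (Rigidity of pattern maps).** *From a test one can compute positive integers $W>\sum_q3^q$ and $\kappa$ with the following property. Suppose the test is $\lambda$-sound. Let $\zeta\in\{\pm1\}$, and let $z$ be a pattern map of any length $n$, assumed odd if $\zeta=-1$. Then some coupling $\nu$ satisfies*

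$$\kappa\,\zeta\,\mathbb E_{-\zeta/2}P+\zeta\,\mathbb E_\nu P-2\,\mathrm{KL}(\nu)\ \ge\ \frac{\lambda n}{\kappa}.\tag{7}$$

*Proof.* In this proof, $c\ge\sum_q3^q$ denotes an integer computable from the test and independent of $W$, $n$, and $z$. We enlarge it finitely many times; this preserves each inequality in which it appears.

For each slot $t$ and field $a$, choose a literal $u_{ta}$ nearest to $z_{ta}$, and set

$$\eta=\sum_{t,a}\Pr(z_{ta}\ne u_{ta}).$$

Say that field $a$ *reads* $x$ in slot $t$ if $u_{ta}=\pm\xi_x$. Define

$$d_x=\sum_{(t,a):\,u_{ta}=\pm\xi_x}w_a-\sum_{a:\,\tau(a)=\tau(x)}w_a .$$

Call $x$ *regular* if $d_x=0$. By the choice of weights, a regular variable is read exactly once by each field of its own type, and never by a field of the other type. Call a slot regular if it reads only regular variables. Let $n_0$ be the number of irregular slots. An irregular variable is read at most $|d_x|+\sum_aw_a\le c|d_x|$ times, so

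$$n_0\le c\sum_x|d_x|.\tag{8}$$

*Step 1: the fields are close to literals.* Put $\rho=-\zeta/2$. For $f=z_{ta}$, we have $\mathbb E_\rho f(\xi)f(\xi')=\sum_S\rho^{|S|}\hat f(S)^2$. The factor $\zeta\rho^{|S|}$ equals $-1/2$ when $|S|=1$. It is at least $-1/8$ on every other set with $\hat f(S)\ne0$; for $\zeta=-1$ this uses oddness. Hence

$$\zeta\,\mathbb E_\rho\bigl[f(\xi)f(\xi')-\xi_{t,\tau(a)}\xi'_{t,\tau(a)}\bigr]\ge\frac38\sum_{|S|\ne1}\hat f(S)^2 .$$

By (6), the field comparisons contribute at least $W\eta/c$ to $\zeta\mathbb E_\rho P$.

In the link comparisons, replacing the fields by their literals changes the expectation by at most $c\eta$. In a regular slot, each side of a link is then a conjunction of literals on two distinct variables. Each side has correlation $(1+\rho)^2/4$, so the two sides cancel. An irregular slot contributes at most $c$ in absolute value. Thus

$$\zeta\,\mathbb E_{-\zeta/2}P\ge W\eta/c-c(\eta+n_0).\tag{9}$$

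*Step 2: construction of the coupling.* Obtain $\widetilde P$ from $P$ by replacing all fields by their literals and deleting the link terms of irregular slots. For every coupling,

$$|\mathbb E_\nu(P-\widetilde P)|\le c(W\eta+n_0).\tag{10}$$

Expand $\widetilde P=\sum_{S,T}p_{S,T}\,\xi^S\xi'^T$. All coefficients are multiples of $1/4$. The constant coefficient is zero, because each remaining conjunction has mean $-1/2$. Put

$$\Lambda=\sum_{S\ne\emptyset,\ T\ne\emptyset}|p_{S,T}|.$$

The field terms of $\widetilde P$ sum to $W\sum_xd_x\xi_x\xi'_x$, and no remaining link term involves an irregular variable. By (8),

$$Wn_0\le c\Lambda.\tag{11}$$

Join two variables by an *edge* if they are the arguments of a conjunction in a regular slot. This graph has degree at most $c$. The support $S\cup T$ of each nonconstant monomial of $\widetilde P$ is a vertex or an edge. Say that two monomials *conflict* if their supports meet or are joined by an edge. Each monomial has boundedly many conflicts. Greedy coloring therefore gives a conflict-free family $\mathcal M$ of nonzero monomials, with $S$ and $T$ both nonempty, such that

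$$\Lambda':=\sum_{(S,T)\in\mathcal M}|p_{S,T}|\ge\Lambda/c.$$

Let $\nu$ have the following density with respect to the uniform law:

$$\prod_{(S,T)\in\mathcal M}\Bigl(1+\frac{\zeta}{16}\operatorname{sgn}(p_{S,T})\,\xi^S\xi'^T\Bigr).$$

The supports are disjoint and each $S$ and $T$ is nonempty, so $\nu$ is a coupling. A product of two or more members of $\mathcal M$ is supported on neither a vertex nor an edge, and so does not occur in $\widetilde P$. It follows that $\zeta\mathbb E_\nu\widetilde P=\Lambda'/16$.

Each factor contributes $1-h_2(17/32)\le1/256$ to the relative entropy, and $|\mathcal M|\le4\Lambda'$. Hence $2\,\mathrm{KL}(\nu)\le\Lambda'/32$. With (10), this gives

$$\zeta\,\mathbb E_\nu P-2\,\mathrm{KL}(\nu)\ge\Lambda/c-c(W\eta+n_0).\tag{12}$$

*Step 3: the two sides of a link match.* Consider an edge $\{x,y\}$, with $x$ of type 1 and $y$ of type 2. Call it *balanced* if the coefficients of

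$$\xi_x\xi_y\xi'_x\xi'_y,\qquad \xi_x\xi_y\xi'_y,\qquad \xi_x\xi_y\xi'_x$$

in $\widetilde P$ all vanish. At most $4\Lambda$ edges are unbalanced.

By regularity, each side of each link occupies this edge in at most one slot. If the $\alpha$ side of link $q$ has arguments $(s\xi_x,s'\xi_y)$, it contributes $3^q(1,s,s')/4$ to the three coefficients. The $\beta$ side contributes in the same way with the opposite sign. On a balanced edge we therefore have $\sum_q3^q e_q=0$, where $e_q\in\{-2,\dots,2\}^3$ is the net contribution of link $q$ in units of $3^q/4$. The first nonzero $e_q$ would have to be divisible by 3, so all $e_q$ vanish.

Thus, whenever the $\alpha$ side of a link occupies a balanced edge in a regular slot, its $\beta$ side has the same two literals in some regular slot.

*Step 4: construction of the action.* Call a slot $t$ *good* if it is regular, all its edges are balanced, and

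$$\sum_a\Pr(z_{ta}\ne u_{ta})<2^{-A}.$$

Each edge occurs in at most $A$ slots. Hence at most $c(\eta+n_0+\Lambda)$ slots are not good.

For each $\gamma\in\Sigma\cup\{1\}$, define a partial map $\phi_\gamma$ as follows. In each regular slot, send the variable read by $(\bar\gamma,0)$ to the variable read by $(\bar\gamma,1)$. Regularity makes $\phi_\gamma$ well defined and injective. For $\gamma\in\Sigma$, extend the partial injection $\phi_1^{-1}\phi_\gamma$ to a permutation $\sigma(\gamma)$ of the $n$ variables of type 1. This defines an action $\sigma$ of the free group.

Fix a good slot $t$, and let $x_g$ be the variable read there by $(g,0)$. Apply Step 3 to the links $(1,g,i)$. All literals in the label of $g$ agree with those of the fields $(\bar1,0),\dots,(\bar1,m)$ in the unique slot where $(\bar1,0)$ reads $x_g$. In particular, they are determined by $x_g$.

Next apply Step 3 to the links $(\gamma,g,1)$ and $(1,\gamma g,1)$. The variable read by $(\gamma g,1)$ equals both $\phi_\gamma(x_g)$ and $\phi_1(x_{\gamma g})$. Hence $x_{\gamma g}=\sigma(\gamma)x_g$ whenever $g,\gamma g\in\Gamma$. This relation can be read in either direction, and $\Gamma$ is closed under suffixes. Induction on word length gives

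$$x_g=\sigma(g)x_1\qquad(g\in\Gamma).$$

Consider the event that the literal of $(1,0)$ equals $+1$, while the literal of $(g,0)$ equals $-1$ whenever $x_g\ne x_1$. These requirements are consistent, since each literal is determined by its variable. The event has probability at least $2^{-A}$, so it contains a point $\xi$ at which every field of slot $t$ equals its literal. At that point, the labels of $g$ and $1$ agree exactly when $x_g=x_1$. Since $z_t(\xi)\in\mathcal Z$, the point $x_1$ passes the test.

Distinct good slots give distinct points $x_1$, again by regularity. Soundness now yields

$$\lambda n\le c(\eta+n_0+\Lambda).\tag{13}$$

*Step 5: choice of constants.* Fix one $c$ for which (9), (11), (12), and (13) hold. Put $\kappa=2c^2$ and $W=8c^5$. By (9) and (12), the left side of (7) is at least

$$(cW-2c^3)\eta+\Lambda/c-3c^3n_0.$$

By (11), $\Lambda/(2c)\ge4c^3n_0$. The displayed expression is therefore at least $(\eta+n_0+\Lambda)/(2c)$, and (13) gives (7). ∎

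From now on $W$ has this value, which also fixes the number $N$ of comparisons.

Both channels below have a further integer parameter $L$. We write $o(1)$ for a quantity bounded in absolute value by a computable function of the test and $L$ that tends to zero as $L\to\infty$. All such bounds are uniform over the codes considered, whose lengths satisfy $n\ge L$. A *table* is a function $\{\pm1\}\to\mathbb F_2$ and thus consists of two bits.

## 5. Two Senders without a State

### 5.1. The channel

Sender 1 transmits a payload $Q\in\mathbb F_2^L$ and tables $F_j,G_j$ for $1\le j\le N$. Sender 2 transmits $v=(r,z)\in\{\pm1\}^2\times\mathcal Z$ and masks $\mu,\mu'\in\mathbb F_2^N$. A port is a vector $s\in\mathbb F_2^N$. If

$$s_j=G_j(\beta_j(v))\oplus\mu'_j\qquad\text{for all }j,\tag{14}$$

the output is

$$Y=\Bigl(Q,\ (G_j)_j,\ r,\ \bigl(F_j(\alpha_j(v))\oplus\mu_j\bigr)_j\Bigr).\tag{15}$$

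Otherwise it is the erasure symbol $\bot$. An unerased output has $D=L+3N+2$ bits.

The receiver must predict $N$ masked bits to obtain a record, and each record supplies $N$ new masked bits. The payload makes an incorrect prediction expensive.

### 5.2. Achievability and converse

**Proposition 9 (Capacity gap for two senders).** *If the test is perfect, then $C\ge D$ for every $L$. From the test and a rational $\lambda>0$ one can compute $L$ such that $C\le D-1/L$ if the test is $\lambda$-sound.*

*Proof.* For achievability, use Proposition 7 with $\zeta=1$. Transmit blocks $b=1,\dots,T$ in order, with one slot for each point of $\Omega$. Draw all payloads, tables $F_j$, masks $\mu_j$, and roots independently and uniformly, including the roots of two further blocks. Sender 2 forms its patterns from these roots.

Whenever $t=(b,\omega)$ and $t'=(b+\delta_j,\psi_j\omega)$ are both transmitted slots, the senders set

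$$G_{j,t'}(u)=F_{j,t}(\epsilon_j(\omega)u),\qquad \mu'_{j,t'}=\mu_{j,t}.$$

Unassigned tables $G_j$ and masks $\mu'_j$ are zero; they occur only in the first two blocks. The two input sequences are independent.

By (5), each port bit required in (14) is either zero or a specified bit of an earlier output. The receiver can therefore avoid all erasures. In blocks $3,\dots,T$, the tables $G_j$ are copies of distinct independent tables, and each masked bit has its own independent mask. All output bits in these blocks are independent and uniform. Proposition 2(2) gives $C\ge D(T-2)/T$, and we let $T\to\infty$.

For the converse, suppose the test is $\lambda$-sound and $C>D-1/L$. Choose a code of length $n\ge L$ with $H(Y^n)\ge n(D-1/L)$. Let $p$ be its expected fraction of erasures. Since

$$H(Y^n)\le n\,[h_2(p)+(1-p)D],$$

we have $p\le2/L$. The output is determined by the erasure flags, the sequences $Q^n,G^n,r^n$, and $nN$ masked bits. Consequently,

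$$H(Q^n,G^n)\ge n(L+2N-o(1)),\qquad H(r^n)\ge n(2-o(1)).\tag{16}$$

Call a message of sender 2 *light* if its conditional expected fraction of erasures is at most $L^{-1/2}$. By Markov's inequality, $M_2$ is light with probability at least $1-2L^{-1/2}$.

Fix any two light messages, and let $v^n$ and $\tilde v^n$ be their sequences of roots and patterns. Run the receiver once for each, using the same random message $M_1$ in both runs. Let $O_t$ consist of both outputs in slot $t$, together with $Q_t$ and the tables $G_{j,t}$. Let $E_t$ indicate that at least one output is erased.

Given $O^{t-1}$, both ports are known. Both inputs of sender 2 are fixed. If $E_t=0$, condition (14) determines $G_j$ at $\beta_j(v_t)$ and at $\beta_j(\tilde v_t)$. One bit of $G_j$ remains free if these arguments agree, and none if they differ. The two outputs involve one bit of $F_j$ if $\alpha_j(v_t)=\alpha_j(\tilde v_t)$, and two otherwise. By (4), $O_t$ is then determined by

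$$L+2N-\tfrac12\Phi(v_t,\tilde v_t)$$

bits. If $E_t=1$, it is determined by the $L+4N$ input bits of sender 1. Thus

$$H(O_t\mid O^{t-1})\le L+2N-\tfrac12\Phi(v_t,\tilde v_t)+H(E_t)+3N\Pr(E_t=1).$$

The average of $\Pr(E_t=1)$ over $t$ is at most $2L^{-1/2}$. Also $H(O^n)\ge H(Q^n,G^n)$, and the law of $(Q^n,G^n)$ does not depend on the message of sender 2. Summing over $t$ and using (16) gives

$$\sum_{t=1}^n\Phi(v_t,\tilde v_t)\le o(1)\,n\qquad\text{for every pair of light messages}.\tag{17}$$

Let $\mathcal B$ be the set of root sequences of light messages. Then $H(r^n)\le1+\log|\mathcal B|+4nL^{-1/2}$, so $\log|\mathcal B|\ge n(2-o(1))$. Let $\Delta(\xi)$ be the Hamming distance from a uniform $\xi\in\{\pm1\}^{2n}$ to $\mathcal B$. The bounded-differences inequality [17] gives

$$2^{-2n}|\mathcal B|=\Pr(\Delta=0)\le\exp\bigl(-(\mathbb E\Delta)^2/n\bigr).$$

Hence $\mathbb E\Delta=o(1)\,n$.

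Define $z(\xi)$ to be the pattern sequence of a light message whose root sequence is nearest to $\xi$. Changing one root changes $\Phi$ by at most $2N$. By (17),

$$P(\xi,\xi')\le o(1)\,n+2N\bigl(\Delta(\xi)+\Delta(\xi')\bigr).$$

It follows that $\mathbb E_\nu P\le o(1)\,n$ for every coupling $\nu$. Proposition 8 with $\zeta=1$ now gives $\lambda/\kappa\le o(1)$. This is false for a sufficiently large $L$, which can be computed from the test and $\lambda$. ∎

## 6. One Sender with Three States

### 6.1. The channel

With one sender, the channel noise supplies the roots and the receiver chooses the patterns. The roles of $\alpha_j$ and $\beta_j$ are reversed. The three states will force the receiver's pattern map to be nearly odd.

The input consists of a payload $Q\in\mathbb F_2^L$ and three *compartments*, indexed by $h\in\mathbb Z_3$. Compartment $h$ holds tables $F^h_j,G^h_j$ for $1\le j\le N$. A port consists of a pattern $z\in\mathcal Z$ and $2N$ guessed bits.

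In each slot the channel draws a fresh uniform root $r$; put $v=(r,z)$. In state $\theta\in\mathbb Z_3$, the output always displays $(\theta,r)$. If the guesses equal

$$G^\theta_j(\alpha_j(v)),\qquad G^{\theta-1}_j(\alpha_j(-v))\qquad(1\le j\le N),\tag{18}$$

the output also contains $Q$, all $3N$ tables $G^h_j$, and the bits

$$F^\theta_j(\beta_j(v)),\qquad F^{\theta-1}_j(\beta_j(-v))\qquad(1\le j\le N).\tag{19}$$

Otherwise this part of the output is erased. In this section put $D=L+6N$.

### 6.2. Achievability and converse

**Proposition 10 (Capacity gap for three states).** *If the test is perfect, then $C\ge D$ for every $L$. From the test and a rational $\lambda>0$ one can compute $L$ such that $C\le D-1/L$ if the test is $\lambda$-sound.*

*Proof.* For achievability, use Proposition 7 with $\zeta=-1$ over blocks $1,\dots,T$. Give the roots of nonpositive blocks arbitrary fixed values. The patterns depend only on earlier roots, so the receiver can select them causally.

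The message consists of the payloads and the tables $G^h_j$ in blocks $3,\dots,T$. For $t=(b,\omega)$ with $b\ge3$, and $t'=(b-\delta_j,\psi_j\omega)$, the sender sets

$$F^h_{j,t'}(u)=G^h_{j,t}(\epsilon_j(\omega)u).$$

All remaining inputs are zero. This encoding uses neither the roots nor the state. In the first two blocks the correct guesses are zero. Afterwards, (5) and its negated form show that every bit in (18) has already appeared in (19). No erasure occurs, and the receiver reads the message without error. The rate $D(T-2)/T$ tends to $D$.

For the converse, suppose the test is $\lambda$-sound and $C>D-1/L$. Choose a code of length $n\ge L$ with

$$I(M;Y^n\mid\Theta=\theta)\ge n(D-1/L)\qquad\text{for all }\theta.$$

Given the state, port, and root, an unerased output has $L+(6N-2N)+2N=D$ free bits. The root is independent of the message and the past. The left side is therefore at most $n[h_2(p)+(1-p)D]$, where $p$ is the expected fraction of erasures in state $\theta$. As before, $p\le2/L$.

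Given the message, the state, and the root sequence $\xi$, the entire run is determined. Denote the selected patterns by $z^\theta_t(\xi)$, suppressing their dependence on $M$, and put $v^\theta_t(\xi)=(\xi_t,z^\theta_t(\xi))$.

Let the conditional law of $(\xi,\xi')$ given $M$ be any coupling, possibly depending on $M$. Run state $\theta$ with roots $\xi$ and state $\theta+1$ with roots $\xi'$, and call the outputs $Y^n$ and $\tilde Y^n$. Each run has its true joint law with $M$. Hence

$$n(D-1/L)\le I(M;\xi,\xi')+H(Y^n,\tilde Y^n\mid\xi,\xi').\tag{20}$$

Condition on both root sequences and on both past outputs, so that both ports are known. Suppose neither current output is erased. The payload contributes $L$ bits. Each of the compartments $\theta-1$ and $\theta+1$ is probed by only one run, and contributes $N$ free bits of its tables $G_j$ and $N$ bits of its tables $F_j$.

Compartment $\theta$ is probed by both runs, with arguments $v^\theta_t(\xi)$ and $-v^{\theta+1}_t(\xi')$. The count in Section 5, with $\alpha_j$ and $\beta_j$ interchanged, shows that it contributes $2N+\Phi_t/2$ bits, where

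$$\Phi_t=\Phi\bigl(v^\theta_t(\xi),-v^{\theta+1}_t(\xi')\bigr).$$

The total is $D+\Phi_t/2$ bits. If an erasure occurs, both outputs are determined by the $D+6N$ input bits. Writing $E_t$ for the indicator of this event, the conditional entropy in slot $t$ is at most

$$D+\tfrac12\mathbb E\Phi_t+H(E_t)+7N\Pr(E_t=1).$$

Substitution in (20) gives

$$-\mathbb E\sum_{t=1}^n\Phi\bigl(v^\theta_t(\xi),-v^{\theta+1}_t(\xi')\bigr)\le2I(M;\xi,\xi')+o(1)\,n.\tag{21}$$

First take $\xi'=-\xi$. The mutual information is zero, and the two arguments of $\Phi$ have the same root. If their patterns also agree, then $\Phi=0$. Otherwise $-\Phi\ge2W-2\sum_q3^q\ge2$. Write $\approx$ for agreement in all but $o(1)\,n$ slots, in expectation over $M$ and $\xi$. We have shown that $z^\theta(\xi)\approx-z^{\theta+1}(-\xi)$ for each $\theta$. Going around the three states gives

$$z^0(\xi)\approx-z^1(-\xi)\approx z^2(\xi)\approx-z^0(-\xi).\tag{22}$$

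For each message, define $z(\xi)=z^0(\xi)$ if the first bit of $\xi$ is $+1$, and $z(\xi)=-z^0(-\xi)$ otherwise. This is an odd pattern map, because $\mathcal Z$ is closed under negation. By (22), $z(\xi)\approx z^0(\xi)$ and $z(\xi)\approx-z^1(-\xi)$. Let $P_M$ be the function $P$ associated with this map.

Apply (21) with $\theta=0$ to the pair $(\xi,-\xi')$, and replace both pattern maps by $z$. The replacement costs $o(1)\,n$, since $\Phi$ is bounded and both marginals are uniform given $M$. For every message-dependent coupling, we obtain

$$-\mathbb E\,P_M(\xi,\xi')\le2I(M;\xi,\xi')+o(1)\,n.\tag{23}$$

We use (23) twice. For the coupling of correlation $1/2$, the mutual information is zero. For the couplings $\nu_M$ supplied by Proposition 8 with $\zeta=-1$, it is at most $\mathbb E\,\mathrm{KL}(\nu_M)$. Averaging (7) over $M$ therefore gives $\lambda/\kappa\le o(1)$. This is again false for a computable choice of $L$. ∎

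## 7. Conclusion

Learning the state is only one use of causal observation. A receiver can also select ports from what it already knows about the messages, and the senders can arrange their codewords to make that knowledge available in time. This can multiply the sum capacity by a factor approaching $k\ell$. It also allows a memoryless kernel to test relations among permutations of arbitrary size. The vanishing-error sum capacity consequently has no computable characterization once there are two senders or three states. Exact formulas such as that of [1] must rely on special structure in the kernel.

For one sender and one state, the capacity is that of the best port. The only remaining pair $(k,\ell)$ is one sender with two states; our converse uses an odd cycle of states and does not cover it. We also leave open whether uncomputability persists with a bounded number of ports, and whether a single rational channel can have a noncomputable causal-observation capacity.
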